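# Capacity Response Functions of the Minimum Maximal Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum maximal flow value of a network can fall when a capacity is raised. We determine exactly how it can depend on the capacities of $k$ arcs, for networks with positive integer capacities and no path from the sink to the source. A nonnegative integer function on $\{1,\dots,N\}^k$ occurs if and only if it changes by at most one in each unit step. It occurs in an acyclic network if and only if it is also positive and is unaffected by lowering by one a capacity that exceeds its value. Hence raising $k$ capacities of an acyclic network lowers the value by a factor less than $k+1$, and this factor is best possible. We also show that the value can oscillate exponentially often in one capacity, and that deciding whether it is nondecreasing over a given range of one capacity is $\Pi_2^p$-complete.

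**Keywords:** Network flow, minimum maximal flow, parametric optimization, Braess's paradox, polynomial hierarchy.

## 1. Introduction

Let $(V,s,t,E,c)$ be a network with source $s$, sink $t$, $n$ arcs and capacity vector $c$. Its feasible flows form the polytope
$$X(c)=\{\,x\in\mathbb R^n \mid Ax=0,\ 0\le x\le c\,\},$$
where $Ax=0$ expresses conservation at the nodes other than $s$ and $t$. The value $dx$ of a flow $x$ is its net outflow from $s$. A feasible flow $x$ is *maximal* if no other feasible flow $y$ satisfies $y\ge x$. The *minimum maximal flow value* is
$$\mu(c)=\min\{\,dx\mid x \text{ is a maximal flow of } X(c)\,\}.$$

**Definition 1.1 (response function)** *Choose $k\ge1$ distinct arcs $h_1,\dots,h_k$, called variable arcs, and let $U=\{1,\dots,N\}^k$. The response function assigns to $u\in U$ the minimum maximal flow value obtained when each $h_i$ has capacity $u_i$ and the other capacities stay fixed. We say that the network realizes this function.*

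The aim of this paper is to find all response functions.

The question comes from Figure 1 of Yamamoto-Zenke [16], which shows that $\mu$ is not monotone. For a simple instance, give capacity $N$ to the arcs $(s,a),(a,t),(s,a'),(a',t)$ and let $(a,a')$ be the variable arc. The response is $2N-u$. Since $\mu$ is the throughput that can be guaranteed when arc flows cannot be withdrawn, a planner will want to know what laws it does obey. Can an investment in one arc help, then hurt, then help again? How much damage can it do?

We show that there is one law in general, a Lipschitz condition, and exactly one more, besides positivity, for acyclic networks (Theorems 3.3 and 3.5). The acyclic case is the harder one. There no arc can carry more than the flow value, so the mechanism that produces a prescribed function must work with as little as one unit of flow.

The problem of computing $\mu$ is due to Shi-Yamamoto [12] and is related to the uncontrollable flows of Iri [7]. Algorithms for fixed capacities are given in [5, 13, 16]. Cenciarelli-Gorla-Salvo [3] characterized the graphs on which, for some capacities, a flow that saturates an arc of every $s$-$t$ path fails to be maximum. To our knowledge, the functions $c\mapsto\mu(c)$ themselves have not been described.

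Other flow problems have been studied from this point of view. Shapley [11] treated the maximum flow value as a function of the capacities. Granot-Veinott [6] and Cook-Gerards-Schrijver-Tardos [4] bounded the movement of optimal solutions under perturbation, and our proof of the Lipschitz condition uses their type of argument. Carstensen [2] constructed parametric network problems with exponentially many breakpoints. Rada et al. [10] studied a more-for-less paradox under interval capacities. For selfish routing, Lin-Roughgarden-Tardos-Walkover [9] proved that deleting $k$ arcs improves the latency by a factor of at most $k+1$. Corollary 3.6 is a counterpart of their theorem.

All networks below satisfy the standing hypotheses of [16].

**Assumption 1.2**

(i) *The capacities are positive integers.*

(ii) *A nonzero feasible flow exists.*

(iii) *No directed path leads from $t$ to $s$.*

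The maximal flows form a union of faces of the integral polytope $X(c)$. Hence $\mu(c)$ is attained by an integer flow, and it is nonnegative by (iii).

Section 2 derives the necessary conditions, and Section 3 proves that they are sufficient. Section 4 deals with the size of a realizing network and with computational complexity. Section 5 lists open questions.

We write $e^i$ for the $i$th unit vector and $\alpha_+$ for $\max\{\alpha,0\}$. Paths are directed, and *acyclic* means having no directed cycle. An arc $h$ is *saturated* if $x_h=c_h$. Given a flow, a node is *reachable* from another if a path of unsaturated arcs leads to it. A *unit arc* is an arc of capacity one.

## 2. Necessary Conditions on a Response Function

We begin with standard consequences of flow decomposition (see [1]).

**Lemma 2.1** *(i) A feasible flow is maximal if and only if every directed cycle and every $s$-$t$ path contains a saturated arc.*

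*(ii) In an acyclic network, the total flow leaving any node is at most the flow value, and $\mu\ge1$.*

**Proof:** By Assumption 1.2 (iii), a nonnegative solution of $Ax=0$ is a sum of flows on directed cycles and $s$-$t$ paths. Applying this to $y-x$, where $y\ge x$ is feasible, gives (i). In an acyclic network only paths occur, which gives the first part of (ii). The zero flow is not maximal by Assumption 1.2 (ii), so $\mu>0$. □

**Lemma 2.2** *If $c$ and $c'$ differ only on the arc $h$, then $|\mu(c)-\mu(c')|\le|c_h-c'_h|$.*

**Proof:** The proof is given in the Appendix. □

Consider the following conditions on a function $f:U\to\mathbb Z$. Each is imposed for all $v$ and $i$ such that $v$ and $v-e^i$ lie in $U$.

$$\text{(C1)}\qquad |f(v)-f(v-e^i)|\le1.$$
$$\text{(C2)}\qquad f(v-e^i)=f(v)\quad\text{whenever } v_i>f(v).$$

Condition (C1) is equivalent to $|f(u)-f(v)|\le\|u-v\|_1$ for all $u,v\in U$.

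**Theorem 2.3** *Every response function satisfies (C1). The response function of an acyclic network is positive and also satisfies (C2).*

**Proof:** In view of Lemmas 2.1 and 2.2, only (C2) needs proof. Suppose $v_i>f(v)$. An optimal flow for $v$ carries at most $f(v)\le v_i-1$ on $h_i$. It is therefore feasible and maximal for $v-e^i$, and so $f(v-e^i)\le f(v)$.

If this inequality were strict, an optimal flow for $v-e^i$ would carry less than $v_i-1$ on $h_i$. It would saturate the same arcs for $v$ as for $v-e^i$. It would thus be maximal for $v$ with value below $f(v)$, a contradiction. □

Next we turn the two local conditions into a global inequality. For $u,v\in U$ put
$$\psi_i(u,v)=\begin{cases}|u_i-v_i| & \text{if } v_i\le f(v)\\ (f(v)-u_i)_+ & \text{if } v_i>f(v).\end{cases}$$

**Lemma 2.4** *If $f$ satisfies (C1) and (C2), then for all $u,v\in U$*
$$f(u)\le f(v)+\sum_{i=1}^k\psi_i(u,v). \tag{2.1}$$

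**Proof:** Let $b=f(v)$. Define $v'\in U$ by $v'_i=v_i$ if $v_i\le b$, and $v'_i=\max\{u_i,b\}$ otherwise. Move from $v$ to $v'$ by unit steps, monotonically in each coordinate. A step in coordinate $i$ always starts at a point $y$ with $y_i>b$.

Suppose $f(y)=b$. A step down preserves $f$ by (C2). For a step up, (C1) gives $f(y+e^i)\le b+1<y_i+1$, so (C2) at $y+e^i$ shows that $f$ is again preserved. Hence $f(v')=b$. Since $|u_i-v'_i|=\psi_i(u,v)$, condition (C1) yields (2.1). □

## 3. Realization of a Prescribed Function

Fix a positive integer function $f$ on $U$ satisfying (C1) and (C2), and put
$$W=\max f,\qquad w_i(v)=\min\{v_i,f(v)\}.$$
Note that $1\le w_i(v)\le f(v)\le W$.

We build an acyclic network in which every maximal flow of value below $W$ must select a point $v\in U$. Its value is then at least the right-hand side of (2.1).

The only arc at the source is $(s,r)$, of capacity $W$. An arc of capacity $W+1$ is called *wide* in this section. By Lemma 2.1 (ii), a wide arc is never saturated.

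### 3.1. Switches

A *switch* has an input node $a$ and two output nodes $a^0,a^1$. Its internal nodes are $\alpha_1,\dots,\alpha_{W+1}$ and $\beta_j^0,\beta_j^1,\gamma_j$ for $1\le j\le W$. For $1\le j\le W$ and $\sigma\in\{0,1\}$ it has

- the unit arcs $(\alpha_j,\beta_j^\sigma)$ and $(\gamma_j,\alpha_{j+1})$;
- the wide arcs $(a,\alpha_j)$, $(\beta_j^\sigma,a^\sigma)$, $(\beta_j^\sigma,\gamma_j)$ and $(\alpha_{W+1},a^\sigma)$.

**Lemma 3.1** *(i) Under every feasible flow, at least one output of a switch is reachable from its input.*

*(ii) For $\sigma\in\{0,1\}$ and $b\in\{1,\dots,W\}$, one can send $b$ units from $a$ to $a^\sigma$ so that $a^{1-\sigma}$ is not reachable from $a$.*

**Proof:** (i) Otherwise all $2W$ arcs $(\alpha_j,\beta_j^\sigma)$ are saturated. The nodes $\alpha_1,\dots,\alpha_W$ receive at most $W-1$ units from the nodes $\gamma_j$. So at least $W+1$ units leave $a$, contrary to Lemma 2.1 (ii).

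(ii) Send one unit along
$$a,\ \alpha_1,\ \beta_1^{1-\sigma},\ \gamma_1,\ \alpha_2,\ \dots,\ \beta_W^{1-\sigma},\ \gamma_W,\ \alpha_{W+1},\ a^\sigma,$$
and one unit along $a,\alpha_j,\beta_j^\sigma,a^\sigma$ for each $j<b$. The predecessors of $a^{1-\sigma}$ are $\alpha_{W+1}$ and the nodes $\beta_j^{1-\sigma}$. Each has a single entering arc, and that arc is saturated. □

Take a binary tree with root $r$ and one leaf $z_v$ for each $v\in U$. Join each nonleaf node to its two children by a switch. We call the result the *selector*.

### 3.2. Tasks and throttles

A *task* is an arc $(a,a')$ that is the only arc leaving $a$, together with a subset of $U$ whose points *own* it. Whenever we create a task, we add the wide arc $(a',t)$ if it is not yet present. We also add a wide *supply arc* $(z_v,a)$ for every owner $v$. Consequently,
$$t\text{ is not reachable from } z_v \iff \text{all tasks owned by } v \text{ are saturated}. \tag{3.1}$$

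Tasks are used in two devices.

A *demand block* from $a$ to $a'$ has internal nodes $\delta_1,\dots,\delta_W$, wide arcs $(a,\delta_j)$ and unit tasks $(\delta_j,a')$. The $j$th task is owned by the points $v$ with $f(v)\ge j$. Thus $v$ owns exactly $f(v)$ tasks of the block.

A *throttle* has an entrance $a$, a main exit $a'$, a side exit $a''$ and a width function $\omega:U\to\{0,\dots,W-1\}$. The two exits may coincide. Its internal nodes are $\eta_1,\dots,\eta_{W+1}$ and $\rho_j,\tau_j$ for $1\le j\le W$. It has the wide arc $(\eta_{W+1},a'')$ and, for $1\le j\le W$,

- the unit arc $(\eta_j,\rho_j)$;
- the wide arcs $(a,\eta_j)$, $(\rho_j,a')$ and $(\rho_j,\tau_j)$;
- the unit task $(\tau_j,\eta_{j+1})$, owned by the points $v$ with $\omega(v)<j$.

The *main output* is the total flow on the arcs $(\rho_j,a')$. The *side output* is the flow on $(\eta_{W+1},a'')$. The next lemma says that a throttle acts like an arc whose capacity is set by the selected point.

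**Lemma 3.2** *(i) Suppose the tasks owned by $v$ are saturated, and let $y$ be the total flow on the supply arcs entering a throttle. Then its main output is at most $\omega(v)+y$ and its side output is at most one.*

*(ii) One can send $\omega(v)+1$ units from the entrance, with main output $\omega(v)$ and side output one, so as to saturate all tasks of the throttle owned by $v$.*

**Proof:** Write $\omega=\omega(v)$.

(i) The nodes $\rho_j$ receive at most $W$ units in total. The nodes $\tau_j$ with $j>\omega$ receive $W-\omega$ units, of which at least $W-\omega-y$ come from the nodes $\rho_j$. This bounds the main output. The node $\eta_{W+1}$ is entered by a single unit arc, which bounds the side output.

(ii) Send one unit along $a,\eta_j,\rho_j,a'$ for each $j\le\omega$, and one unit along
$$a,\ \eta_{\omega+1},\ \rho_{\omega+1},\ \tau_{\omega+1},\ \eta_{\omega+2},\ \dots,\ \tau_W,\ \eta_{W+1},\ a''. \qquad\square$$

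### 3.3. The characterization

The network $\mathcal N_f$ is assembled as follows.

⟨0⟩ (initial part) Create the arc $(s,r)$ and the selector. Create a demand block ending at a new node $a_0$, omitting its start node $a$ and the arcs $(a,\delta_j)$.

⟨$i$⟩ (stage $i$, for $i=1,\dots,k$) Create nodes $r_i,p_i,q_i,a_i$ and the following.

- ⟨$i$1⟩ A throttle with entrance $a_{i-1}$, main exit $q_i$, side exit $r_i$ and width $f(v)-w_i(v)$, and the wide arc $(a_{i-1},r_i)$.
- ⟨$i$2⟩ A throttle with entrance $r_i$, both exits at $p_i$, and width $w_i(v)-1$.
- ⟨$i$3⟩ The variable arc $h_i=(p_i,q_i)$, as a task owned by the points $v$ with $v_i\le f(v)$.
- ⟨$i$4⟩ A demand block from $q_i$ to $a_i$.

To see that $\mathcal N_f$ is acyclic, list $s$, the selector, the initial block and $a_0$ first, and $t$ last. In between, list for each stage the first throttle, $r_i$, the second throttle, $p_i$, $q_i$, the demand block and $a_i$. Each device is itself acyclic, and all other arcs point forward. The network satisfies Assumption 1.2 and has $O(kW|U|)$ arcs.

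**Theorem 3.3** *A function $f:U\to\mathbb Z$ is the response function of an acyclic network if and only if it is positive and satisfies (C1) and (C2).*

**Proof:** Necessity is Theorem 2.3. For sufficiency we show that $\mathcal N_f$ realizes $f$.

(lower bound) Let $x$ be a maximal flow for the capacities $u\in U$. If $(s,r)$ is saturated, then $dx=W\ge f(u)$. Otherwise, repeated use of Lemma 3.1 (i) shows that some leaf $z_v$ is reachable from $s$. Since $t$ is not reachable from $s$, all tasks owned by $v$ are saturated. Write $b=f(v)$ and $w_i=w_i(v)$.

The supply arcs are the only arcs leaving the set formed by $s$ and the selector, and no arc enters this set. Hence $dx$ is the total flow on the supply arcs. The initial block is fed by supply arcs alone, so it takes at least $b$ of this total.

Fix a stage $i$. Let $y_1,\dots,y_4$ be the total flows on the supply arcs entering the parts ⟨$i$1⟩, …, ⟨$i$4⟩, where $y_3$ is the supply to $p_i$. By Lemma 3.2 (i), the node $q_i$ receives at most $u_i+(b-w_i+y_1)$. The demand block of the stage carries at least $b$, and it receives flow only from $q_i$ and from supply arcs. Therefore
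$$y_1+y_4\ge w_i-u_i. \tag{3.2}$$
If $v_i\le b$, then $v$ owns $h_i$, so $u_i$ units leave $p_i$. By Lemma 3.2 (i), $p_i$ receives at most $(w_i-1+y_2)+1+y_3$. Therefore
$$y_2+y_3\ge u_i-w_i\qquad\text{if } v_i\le b. \tag{3.3}$$

Now $w_i=v_i$ if $v_i\le b$, and $w_i=b$ otherwise. In both cases (3.2) and (3.3) give $y_1+y_2+y_3+y_4\ge\psi_i(u,v)$. Different stages have disjoint sets of supply arcs, so Lemma 2.4 yields
$$dx\ge b+\sum_{i=1}^k\psi_i(u,v)\ge f(u).$$

(upper bound) Let the capacities be $v\in U$, and again write $b=f(v)$ and $w_i=w_i(v)$. Send $b$ units from $s$ to $z_v$, using Lemma 3.1 (ii) at each switch on the way. No leaf other than $z_v$ is then reachable from $s$. Pass these units to $a_0$ through the $b$ tasks of the initial block owned by $v$.

Suppose $b$ units have arrived at $a_{i-1}$. We route them through stage $i$, using Lemma 3.2 (ii) in both throttles.

1. Send $b-w_i+1$ units into the first throttle. It delivers $b-w_i$ units to $q_i$ and one unit to $r_i$.
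2. Send the other $w_i-1$ units along $(a_{i-1},r_i)$.
3. Send the $w_i$ units now at $r_i$ through the second throttle and then along $h_i$. This is feasible because $w_i\le v_i$, and it saturates $h_i$ if $v$ owns $h_i$.
4. Send the $b$ units now at $q_i$ to $a_i$ through the tasks of the demand block owned by $v$.

Finally send $b$ units along $(a_k,t)$. Every task owned by $v$ is saturated. By (3.1) and Lemma 2.1 (i) the flow is maximal, and its value is $f(v)$. □

A single backward arc removes every restriction except (C1) and nonnegativity.

**Lemma 3.4** *If an acyclic network realizes $g$ and $C$ is an integer with $1\le C\le\min g$, then a network with three more arcs realizes $g-C$.*

**Proof:** Add a new source $s'$, a new sink $t'$ and an arc $(t,s)$ of capacity $C$. Add arcs $(s',s)$ and $(t,t')$ whose capacities exceed all flow values of the old network for all $u\in U$. Assumption 1.2 still holds.

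A feasible flow of the new network consists of an old feasible flow $x$ and an amount $y\in[0,\min\{C,dx\}]$ on $(t,s)$. Its value is $dx-y$, and the arcs $(s',s)$ and $(t,t')$ are unsaturated. Every directed cycle and every $s'$-$t'$ path contains an old $s$-$t$ path. Conversely, every unsaturated $s$-$t$ path extends to an unsaturated $s'$-$t'$ path. So the new flow is maximal if and only if $x$ is. In that case $dx\ge C$, and the least value is obtained with $y=C$. □

**Theorem 3.5** *A function $f:U\to\mathbb Z$ is a response function if and only if it is nonnegative and satisfies (C1). The realizing network can be chosen so that deleting one arc makes it acyclic.*

**Proof:** Necessity has been shown. Conversely, $f+N$ is positive and satisfies (C1). It satisfies (C2) vacuously, because $v_i\le N$. Apply Theorem 3.3 and then Lemma 3.4 with $C=N$. □

**Corollary 3.6** *Let $c\le c'$ be capacity vectors of an acyclic network that differ on at most $k$ arcs. Then*
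$$\mu(c)\le(k+1)\,\mu(c')-k.$$
*Equality is attained for every $k$ and every positive integer value of $\mu(c')$. If cycles are allowed, then $\mu(c')$ can be zero while $\mu(c)$ is arbitrarily large, even for $k=1$.*

**Proof:** Take the changed arcs as variable arcs. If $u\le v$, then $\psi_i(u,v)\le f(v)-1$, so the inequality follows from (2.1).

For equality let $N=b$ and $f(u)=b+\sum_i(b-u_i)$. This function satisfies the conditions of Theorem 3.3. It takes the value $b$ at $(b,\dots,b)$ and the value $(k+1)b-k$ at $(1,\dots,1)$. For the last claim apply Theorem 3.5 to $f(u)=N-u$. □

## 4. Small Networks and Complexity

The network $\mathcal N_f$ is at least as large as the table of $f$. We now show that a short description of $f$ gives a small network, provided that we allow either an additive constant or one backward arc.

### 4.1. Realization from a formula

Let $f$ be a nonnegative integer function on $U$, and suppose that $N$ and $\max f$ are less than $2^L$. Let $\Gamma$ be a formula in conjunctive normal form. Suppose that $(k+1)L$ of its variables are designated as the binary digits of integers $v_1,\dots,v_k,b$. We say that $\Gamma$ *describes* $f$ if

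- every satisfying assignment has $v\in U$ and $b\ge f(v)$, and
- every $v\in U$ occurs with $b=f(v)$ in some satisfying assignment.

The size $|\Gamma|$ is the number of variables plus the number of occurrences of literals. A Boolean circuit with gates of bounded fan-in can be converted into such a normal form of linear size by adding one variable per gate (Tseitin [15]).

**Theorem 4.1** *Suppose $f$ satisfies (C1) and is described by $\Gamma$. One can construct from $\Gamma$, in polynomial time, an integer $C$ and an acyclic network with $O(|\Gamma|)$ arcs that realizes $f+C$. With three more arcs one obtains a network that realizes $f$.*

**Proof:** (construction) The network encodes a covering problem of facility location type. Put $K=2^L$. In this proof, *wide* means of capacity $2K+1$.

There is a node for each literal $\ell$. There are also *clients*. Each client has a wide arc from $s$ and exactly one leaving arc, its *demand arc*. The clients are the following.

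- Each variable has a client with a demand arc to $t$ of capacity $2K$. It is entered by an arc of capacity $2K$ from each of the two literals of the variable.
- Each clause has a client with a demand arc to $t$ of capacity $K$. It is entered by an arc of capacity $K$ from each literal of the clause.
- For each $i$ there is a client $p_i$ whose demand arc is the variable arc $h_i=(p_i,q_i)$. For $0\le j<L$, it is entered by an arc of capacity $2^j$ from the positive literal of digit $j$ of $v_i$.
- For each $i$ there is a client $p'_i$ with a demand arc to $t$ of capacity $K-1$. For $0\le j<L$, it is entered by an arc of capacity $2^j$ from the negative literal of digit $j$ of $v_i$.

Add wide arcs $(q_i,p'_i)$ and $(q_i,t)$. No wide arc can carry more than $2K$, so none is ever saturated.

Let $G$ be the total capacity of the arcs from literals to clients. Put $\kappa_\ell=K+2^j$ if $\ell$ is the positive literal of digit $j$ of $b$, and $\kappa_\ell=K$ otherwise. For each literal add $(s,\ell)$ with capacity $G+\kappa_\ell$ and $(\ell,t)$ with capacity $G$. Finally set $C=\nu(2G+K)$, where $\nu$ is the number of variables.

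(lower bound) Let $x$ be maximal for the capacities $u$. Each demand arc lies on an $s$-$t$ path whose other arcs are wide, so it is saturated.

Call $\ell$ *open* if $(s,\ell)$ is saturated, and *closed* otherwise. If $\ell$ is closed, then $(\ell,t)$ is saturated, so $(s,\ell)$ carries $G$ plus the flow from $\ell$ to the clients. Let $R(a)\ge0$ be the flow that client $a$ receives directly from $s$ and from closed literals. Then
$$dx=2\nu G+\sum_{\ell\text{ open}}\kappa_\ell+\sum_{a}R(a). \tag{4.1}$$

The two literals and the client of a variable together contribute at least $K$ to the sums in (4.1). They contribute at least $2K$ unless exactly one of the two literals is open. The client of a clause without an open literal contributes $K$. Hence either $dx\ge C+K>C+f(u)$, or the open literals form a satisfying assignment.

In the latter case let $(v,b)$ be read from this assignment. The first sum in (4.1) equals $\nu K+b$. Moreover,
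$$R(p_i)\ge u_i-v_i,\qquad R(p'_i)\ge(K-1)-(K-1-v_i)-u_i=v_i-u_i.$$
By (C1) we obtain $dx\ge C+f(v)+\|u-v\|_1\ge C+f(u)$.

(upper bound) Take a satisfying assignment with $v=u$ and $b=f(u)$. For each false literal $\ell$, send $G$ units along $s,\ell,t$. For each true literal $\ell$, saturate $(s,\ell)$, the arc to the client of its variable, and its arcs to the clients $p_i$ and $p'_i$. Give each clause client $K$ units from one true literal.

A true literal $\ell$ now sends between $2K$ and $G$ units to clients. Since $\kappa_\ell\le2K$, the remainder of its inflow is nonnegative and fits on $(\ell,t)$. Pass the $u_i$ units at $p_i$ through $h_i$ to $p'_i$, and pass the inflow of every other client to $t$. All demand arcs are now saturated.

An $s$-$t$ path either contains a demand arc or has the form $s,\ell,t$. In both cases it contains a saturated arc. So the flow is maximal, and its value is $C+f(u)$. The last assertion of the theorem follows from Lemma 3.4. □

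**Remark 4.2** *Theorem 4.1 has a converse. Feasibility and maximality of an integer flow can be checked in polynomial time. So every response function is described by a formula of size polynomial in the binary length of the network and of $N$. For functions satisfying (C1), networks and formulas are therefore equally concise up to a polynomial.*

For acyclic networks the additive constant cannot be removed at small cost.

**Theorem 4.3** *For $N\ge2$, the median of three numbers on $\{1,\dots,N\}^3$ is realized by an acyclic network, and also by a network with $O(\log N)$ arcs. Every acyclic network that realizes it has at least $N$ arcs.*

**Proof:** The median is positive, satisfies (C1) and (C2), and is computed by a circuit of size $O(\log N)$. So the first two claims follow from Theorems 3.3 and 4.1.

Suppose an acyclic network with $n<N$ arcs realizes the median. Number the variable arcs so that their tails are in topological order. Call an $s$-$t$ path *thick* if all its arcs have capacity at least two. If $\mu=1$, there is no thick path, by Lemma 2.1. If $\mu=N$, there is one, since otherwise the unit arcs would contain a cut of capacity at most $n$.

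A thick path $P$ for $(N,N,1)$ avoids $h_3$. It uses both $h_1$ and $h_2$, because the median is one at $(1,N,1)$ and at $(N,1,1)$. Likewise, a thick path $Q$ for $(1,N,N)$ avoids $h_1$ and uses $h_2$ and $h_3$. Follow $Q$ up to $h_2$ and $P$ afterwards. The resulting path avoids $h_1$ and $h_3$, so it is thick for $(1,N,1)$, a contradiction. □

### 4.2. A single variable arc

Let $k=1$. A point $u$ with $1<u<N$ is a *strict local minimizer* if $f(u-1)>f(u)<f(u+1)$.

**Corollary 4.4** *The largest number of strict local minimizers of the response function of a network with $n$ arcs is $2^{\Theta(n)}$. The same holds for acyclic networks.*

**Proof:** On $\{1,\dots,2^L-1\}$, the function $u \bmod 2$ satisfies (C1) and is described by a formula of size $O(L)$. Theorem 4.1 gives an acyclic network with $O(L)$ arcs whose response has $2^{L-1}-1$ strict local minimizers.

For the upper bound, let $F$ be a set of arcs meeting every directed cycle and every $s$-$t$ path. Let $\phi_F(u)$ be the least value of a feasible flow that saturates $F$, or $+\infty$ if there is none. This is the value of a linear program whose right-hand side is affine in $u$, so $\phi_F$ is convex. By Lemma 2.1, $f=\min_F\phi_F$. If $u$ is a strict local minimizer and $\phi_F(u)=f(u)$, then $u$ is the unique integer minimizer of $\phi_F$. Hence there are at most $2^n$ such points. □

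**Theorem 4.5** *Given a network, one variable arc and $N$ in binary, it is $\Pi_2^p$-complete to decide whether the response function on $\{1,\dots,N\}$ is nondecreasing. This remains true for acyclic networks.*

**Proof:** (membership) The response is nondecreasing if and only if, for every $u<N$ and every integer maximal flow for $u+1$, there is an integer maximal flow for $u$ of no greater value.

(hardness) Deciding a sentence $\forall y\in\{0,1\}^m\ \exists z\ \varphi(y,z)$, with $\varphi$ a Boolean formula, is $\Pi_2^p$-complete [14]. Read $y$ as an integer in $\{0,\dots,2^m-1\}$ and put $N=2^{m+1}+1$. Define $f(2y+2)=1$ if no $z$ satisfies $\varphi(y,z)$, and let $f$ be zero at all other points.

The function $f$ satisfies (C1) and vanishes at $N$. So it is nondecreasing if and only if the sentence is true. It is described by the normal form of a polynomial-size circuit for the condition
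$$1\le v\le N\quad\text{and}\quad\bigl(\,b\ge1,\ \text{ or } v\text{ is odd},\ \text{ or } \varphi(v/2-1,z)\,\bigr).$$
Theorem 4.1 now gives, in polynomial time, an acyclic network that realizes $f+C$. □

## 5. Further Works

Our characterizations concern positive integer capacities. Allowing capacity zero, that is, deletion of arcs, changes the answer for acyclic networks. The median on $\{0,1\}^3$ satisfies (C1) and (C2), but the path argument of Theorem 4.3 shows that no acyclic network realizes it. We do not know the full list of conditions in that setting, or for real capacities.

It would also be interesting to know which response functions occur in planar networks, and how small an acyclic network realizing a given function can be.

## Appendix

### Proof of Lemma 2.2

**Proof:** A feasible flow is maximal if and only if it maximizes $\lambda x$ over the feasible flows for some row vector $\lambda>0$ (Isermann [8]). Let $x$ attain $\mu(c)$, and choose such a $\lambda$ for $x$. Among the maximizers of the same linear function over $X(c')$, let $x'$ be nearest to $x$ in the $\ell_1$-norm. Then $x'$ is maximal for $c'$.

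After identifying $s$ with $t$, the vector $x'-x$ is a circulation. Write $x'-x=\sum_j\theta_j\chi^j$ with $\theta_j>0$. Here each $\chi^j$ is the signed incidence vector of a simple cycle, and its nonzero entries have the same signs as those of $x'-x$. In the original network this cycle is an undirected cycle or an undirected path between $s$ and $t$, so $|d\chi^j|\le1$.

For no $j$ do both
$$x+\theta\chi^j\in X(c)\quad\text{and}\quad x'-\theta\chi^j\in X(c') \tag{A.1}$$
hold for all small $\theta>0$. Indeed, (A.1) would force $\lambda\chi^j=0$, and $x'-\theta\chi^j$ would be a maximizer nearer to $x$.

For small $\theta$, both vectors in (A.1) lie componentwise between $x$ and $x'$. So they can violate only the upper bound on $h$. It follows that every $\chi^j$ uses $h$, and $\sum_j\theta_j=|x'_h-x_h|$.

If $x'_h>x_h$, the second inclusion in (A.1) holds. The first must then fail, so $x_h=c_h$ and $x'_h-x_h\le c'_h-c_h$. Symmetrically, if $x'_h<x_h$, then $x'_h=c'_h$ and $x_h-x'_h\le c_h-c'_h$. In all cases
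$$\mu(c')\le dx'\le dx+\sum_j\theta_j\le\mu(c)+|c_h-c'_h|.$$
Exchanging $c$ and $c'$ completes the proof. □
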